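# Sharp Entry-Time Bounds for a Smoothed Penalty Algorithm for Most Right-Hand Sides, without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

***Abstract*—A theorem of Liu states that a smoothed penalty algorithm of order $p\in(0,1)$ eventually stays in the interior of the feasible set, provided that the gradients are bounded and a generalized MFCQ holds along the iterates. We bound the time of this entry for most right-hand sides, without either assumption. The subproblems are solved globally, exactly or to a small tolerance. Let $\tau>1$ and $\rho<1$ be the update factors, and let $\theta=\max\{\tau^{-1/p},\rho^{1-p}\}$. If the smoothing function has a positive limit at $-\infty$, the relaxations $s\ge0$ of a feasible problem for which entry takes more than $k$ iterations have measure $O(\theta^k)$, with an extra factor $k+1$ when the two rates coincide. The rate $\theta$ is optimal, and the bound can fail when the limit is zero. A small change in the update restores it, up to a polynomial factor, and gives an explicit entry time whenever the value function is locally Lipschitz. With $m$ constraints, the feasible right-hand sides for which some run never settles in the strictly feasible set have Hausdorff dimension at most $m-1+p$, and this value is attained.**

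***Index Terms*—Smoothing penalty function, Strict feasibility, Entry time, Constraint qualification, Hausdorff dimension.**

## I. Introduction

In many applications an approximate solution is usable only if it satisfies the constraints, so it matters how soon a penalty method stops violating them. We consider the problems

$$(P_b)\qquad \min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le b_i,\ i=1,\dots,m, \tag{1}$$

where $f_i:R^n\to R$ and $b\in R^m$. As in Liu [1], who treats $b=0$, we assume that $\inf f_0>0$. No continuity or differentiability is needed unless it is stated.

The $l_1$ exact penalty function goes back to Zangwill [2]. Its lower order relative

$$\Big\{f_0^p(x)+\beta\sum_{i=1}^m[(f_i(x)-b_i)^+]^p\Big\}^{1/p},\qquad 0<p<1, \tag{2}$$

was studied by Huang and Yang [3]. Smooth approximations of exact penalty functions are developed in [4], [5], [6].

In [7], Gonzaga and Castillo smoothed the $l_1$ penalty function and raised the penalty parameter only at infeasible iterates. They proved eventual feasibility under the Mangasarian-Fromovitz constraint qualification (MFCQ). Liu *et al* [8] and Wang *et al* [9] replaced MFCQ by a generalized condition (GMFCQ) along the iterates. For a smoothing of (2), Theorem 3.1 of [1] states that, under GMFCQ and bounded gradients, all iterates from some index $k_0$ on are interior points. It gives no estimate of $k_0$.

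Quantitative results on smoothing usually require regular constraints. Li *et al* [10] bounded the errors of the softplus penalty for convex programs with a Slater point. The recent methods of [11], [12] seek approximate KKT points under regularity conditions.

Regularity can also come from varying $b$. Clarke [13] used the monotonicity of the value function to obtain calmness for almost every $b$, and Burke [14] showed that calmness is equivalent to exact penalization. Constraint qualifications hold generically for sufficiently smooth data [15] and for definable data [16]. We borrow Clarke's use of monotonicity. However, a bound on the exact penalty parameter does not bound $k_0$, because the algorithm may be feasible for a long time and then become infeasible again.

This paper improves Theorem 3.1 of [1] in two directions.

1. We estimate $k_0$. When the smoothing function has a positive limit at $-\infty$, Theorem 3.1 below gives an exponential tail bound over the right-hand side, with the optimal rate, for the update rule of [1]. Theorem 3.2 covers every smoothing function after a small change of the rule. It also bounds $k_0$ at each $b$ where the value function is locally Lipschitz.
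2. We remove GMFCQ and the gradient assumptions for all feasible $b$ outside a set of dimension at most $m-1+p$ (Theorem 3.3). This does not follow from generic constraint qualifications, since GMFCQ can fail on a whole interval of right-hand sides (Example 3.1).

As in [1], the subproblems are solved globally, although we allow a tolerance. At one prescribed $b$ some regularity is unavoidable, by Theorem 3.4.

Section II describes the algorithm. Section III proves the bounds and their sharpness. Section IV treats the $l_1$ penalty function, and Section V concludes.

## II. Smoothing penalty functions

Following [1], let $\phi:R\to R_+$ satisfy:

(a1) $\phi$ is convex and continuously differentiable, with $\phi'(0)>0$;

(a2) $\phi(t)\ge t$ for $t>0$;

(a3) $\phi(t)\to a\ge0$ as $t\to-\infty$;

(a4) $\phi(t)/t\to1$ as $t\to+\infty$.

Two of the examples in [1] are

$$\phi_2(t)=\frac{\sqrt{t^2+4}+t}{2},\qquad \phi_4(t)=\begin{cases}e^t+1,&t\le0,\\ t+2,&t>0,\end{cases}$$

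with $a=0$ and $a=1$ respectively. Adding a positive constant to any such $\phi$ preserves (a1)-(a4) and makes $a>0$.

These properties imply $0\le\phi'\le1$, $\phi(0)>a$ and

$$t^+\le\phi(t)\le t^++\phi(0). \tag{3}$$

Fix $0<p<1$, and put $F=f_0^p$ and $\varepsilon=r\beta^{-1/p}$. The smoothing of (2) is

$$L_{p,1}(x,\beta,r)=\Big\{F(x)+r^p\sum_{i=1}^m\phi\Big(\frac{f_i(x)-b_i}{\varepsilon}\Big)^p\Big\}^{1/p}.$$

The function $\psi=\phi^p-a^p$ is nonnegative and nondecreasing, and it tends to $0$ at $-\infty$. We often work with

$$P(x;b,\beta,r)=F(x)+r^p\sum_{i=1}^m\psi\Big(\frac{f_i(x)-b_i}{\varepsilon}\Big),$$

which differs from $L_{p,1}^p$ by a term independent of $x$.

On $[0,\infty)$ the ratio $\psi(t)/(1+t)^p$ is continuous and positive, and it tends to $1$. We can therefore fix $c\in(0,1]$, $T\ge1$ and $M$ with

$$\psi(t)\ge c(1+t)^p\ \ (t\ge0),\qquad m\psi(-T)\le\frac c4,\qquad M=m\phi(0)^p+\frac c4. \tag{4}$$

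**Algorithm 2.1**

Step 0. Choose $0<\rho<1$, $\tau>1$ and $0\le\eta\le c/4$. Put $\beta_0=r_0=1$ and $k=0$.

Step 1. Find $x^k$ with

$$L_{p,1}^p(x^k,\beta_k,r_k)\le\inf_x L_{p,1}^p(x,\beta_k,r_k)+\eta r_k^p. \tag{5}$$

Step 2. With $f=(f_1,\dots,f_m)$, put

$$r_{k+1}=\begin{cases}\rho r_k,&\|(f(x^k)-b)^+\|\le r_k,\\ r_k,&\text{otherwise,}\end{cases}\qquad \beta_{k+1}=\begin{cases}(1+\gamma_k)\beta_k,&x^k\text{ feasible},\\ \tau\beta_k,&\text{otherwise.}\end{cases}$$

Step 3. Increase $k$ by one and return to Step 1.

We consider the *original rule* $\gamma_k=0$ and the *modified rule* $\gamma_k=(k+1)^{-2}$. In both cases $\Gamma=\prod_k(1+\gamma_k)$ is finite. A statement that names no rule holds for both.

**Remark 2.1** The original rule with $\eta=0$ is Algorithm 2.1 of [1]. If $\eta>0$, a point satisfying (5) always exists.

A *run* is any sequence generated by the algorithm. We call an iterate *bad* if it is not strictly feasible, that is, if

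$$u_k:=\max_i\,(f_i(x^k)-b_i)\ge0 .$$

For continuous constraints, every other iterate is an interior point of the feasible set. The *entry time* $k_0(b)\le\infty$ is the least $k$ such that no run for $(P_b)$ has a bad iterate of index at least $k$.

## III. Convergence

### A. Preparation

Write $\mathbf 1=(1,\dots,1)$, let $|\cdot|$ denote outer Lebesgue measure on subsets of $R$, and put

$$\theta=\max\{\tau^{-1/p},\rho^{1-p}\},\qquad \nu=\frac{1-p}{p},\qquad S(x)=\sum_i[(f_i(x)-b_i)^+]^p .$$

The value function $v(b)=\inf\{F(x)\mid f(x)\le b\}$ is nonincreasing in each coordinate. We call $b$ *admissible* if $v(b)<\infty$.

In Lemmas 3.1-3.4 we fix an admissible $b$, a run, and a number $U\ge v(b)+M$. Set $\bar v=\min\{v,U\}$ and

$$K(b)=\sup_{t>0,\ u\ge0}\frac{\bar v(b-t\mathbf 1)-\bar v(b+u\mathbf 1)}{t+u}.$$

Let $\varepsilon_k=r_k\beta_k^{-1/p}$, and let $j_k$ count the infeasible points among $x^0,\dots,x^{k-1}$. Step 2 gives

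$$\tau^{j_k}\le\beta_k\le\Gamma\tau^{j_k},\qquad \rho^k\le r_k\le\rho^{k-j_k}. \tag{6}$$

**Lemma 3.1** For all $k$ and $y$,

$$F(x^k)+\beta_kS(x^k)\le F(y)+\beta_kS(y)+Mr_k^p. \tag{7}$$

If the run has exactly $N<\infty$ infeasible iterates, then $0\le F(x^k)-v(b)\le M\rho^{p(k-N)}$ for all large $k$. In that case, for all $y$ and all $u>0$,

$$v(b)\le F(y)+\Gamma\tau^NS(y),\qquad v(b)-v(b+u\mathbf 1)\le m\Gamma\tau^Nu^p. \tag{8}$$

**Proof.** By (3) and the subadditivity of $t^p$,

$$F+\beta S\le L_{p,1}^p\le F+\beta S+m\phi(0)^pr^p .$$

With (5) this gives (7). If $N<\infty$, then $x^k$ is feasible for large $k$. Taking feasible $y$ in (7) and using (6) gives the rate. Letting $k\to\infty$ for arbitrary $y$ gives the first part of (8). The second part follows by minimizing over $y$ with $f(y)\le b+u\mathbf 1$. ■

**Lemma 3.2** Let $x^k$ be bad, and put $B_k=\beta_k(\varepsilon_k+u_k)^p$. Then $r_k^p\le B_k\le U/c$ and

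$$\bar v(b-T\varepsilon_k\mathbf 1)-\bar v(b+u_k\mathbf 1)\ \ge\ \bar v(b-T\varepsilon_k\mathbf 1)-F(x^k)\ \ge\ \frac c2B_k. \tag{9}$$

If the run has infinitely many bad iterates, then $\varepsilon_k+u_k\to0$ along them.

**Proof.** We have $B_k=r_k^p(1+u_k/\varepsilon_k)^p\ge r_k^p$. Keeping only the largest penalty term and using (4), we get

$$P(x^k;b,\beta_k,r_k)\ge F(x^k)+cB_k .$$

Comparing $x^k$ with feasible points in (5) gives $F(x^k)+cB_k\le v(b)+M\le U$. Comparing it with points $y$ such that $f(y)\le b-T\varepsilon_k\mathbf 1$ gives

$$F(x^k)+cB_k\le v(b-T\varepsilon_k\mathbf 1)+\frac c2r_k^p .$$

These two estimates prove $B_k\le U/c$ and the second inequality in (9). The first inequality holds because $f(x^k)\le b+u_k\mathbf 1$.

If infinitely many iterates are infeasible, then $\beta_k\to\infty$, and the last claim follows from $B_k\le U/c$. Otherwise $u_k=0$ at all late bad iterates, and $\varepsilon_k\le r_k\to0$. ■

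**Lemma 3.3** Let $x^k$ be bad, and put $Q_k=B_k\rho^{-p(k-j_k)}$. Then

$$\theta^{-k}\le\frac{2T}{c}K(b)\,Q_k^{\nu}. \tag{10}$$

Moreover:

(i) $Q_k\le(1+u_k/\varepsilon_k)^p$.

(ii) If no earlier iterate is feasible, then $Q_k\le U/c$.

(iii) If $x^l$ is the last feasible iterate before $x^k$ and $\beta_k>\beta_l$, then

$$Q_k\le\rho^{-p}\Big(1+\frac{2M\beta_k}{\beta_k-\beta_l}\Big).$$

**Proof.** Divide (9) by $T\varepsilon_k+u_k\le T(B_k/\beta_k)^{1/p}$. By (6),

$$\frac{2T}{c}K(b)\ge\beta_k^{1/p}B_k^{-\nu}\ge\tau^{j_k/p}\rho^{-(1-p)(k-j_k)}Q_k^{-\nu}\ge\theta^{-k}Q_k^{-\nu}.$$

This is (10). Claim (i) follows from (6). Claim (ii) follows from $j_k=k$ and Lemma 3.2.

For (iii), apply (7) at index $k$ with $y=x^l$ and at index $l$ with $y=x^k$. Adding the results gives $(\beta_k-\beta_l)S(x^k)\le2Mr_l^p$. Also

$$B_k\le r_l^p+\beta_kS(x^k),\qquad r_l\le\rho^{l-j_l}=\rho^{k-j_k-1},$$

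and (iii) follows. ■

Under the original rule, these estimates leave one case open: a large violation immediately after a feasible iterate. The next lemma handles it when $a>0$. The idea is that reducing $r$ then raises the cost of a strongly violated constraint relative to a strongly satisfied one.

Suppose that $a>0$, and put

$$\kappa=(\rho^{-p}-1)a^p,\qquad g(t)=\rho^{-p}\psi(\rho t)-\psi(t).$$

Clearly $g(t)\to0$ as $t\to-\infty$. Since $p<1$, (3) gives $\phi(t)^p-t^p\to0$ as $t\to+\infty$, and hence $g(t)\to-\kappa$. Fix $T_1>0$ such that

$$m\psi(-T_1)\le\frac\kappa8,\qquad g\le\frac{\kappa}{8m}\ \text{ on }(-\infty,-T_1],\qquad g\le-\frac{7\kappa}8\ \text{ on }[T_1,\infty). \tag{11}$$

**Lemma 3.4** Use the original rule, with $a>0$ and $\eta(1+\rho^{-p})\le\kappa/8$. Suppose that $x^{k-1}$ is feasible and $u_k>2mT_1\varepsilon_k$. Write $(\beta,r,\varepsilon)=(\beta_k,r_k,\varepsilon_k)$ and $W(b')=\inf_xP(x;b',\beta,r/\rho)$. Then

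$$\big[v(b-T_1\varepsilon\mathbf 1)-v(b)\big]+\big[W(b)-W(b+2mT_1\varepsilon\mathbf 1)\big]\ge\frac\kappa2r^p. \tag{12}$$

**Proof.** Put $t_i=(f_i(x^k)-b_i)/\varepsilon$. The $m+1$ intervals $(\delta-T_1,\delta+T_1)$ with $\delta\in\{0,2T_1,\dots,2mT_1\}$ are disjoint, so one of them contains no $t_i$. Fix its center $\delta$.

Then $|t_i-\delta|\ge T_1$ for all $i$. Since $\max_it_i>2mT_1\ge\delta$, at least one $t_i-\delta$ is positive. By (11),

$$\sum_ig(t_i-\delta)\le-\frac{3\kappa}4 .$$

As $W$ is nonincreasing and $\psi$ is nondecreasing,

$$\begin{aligned}W(b+2mT_1\varepsilon\mathbf 1)&\le P(x^k;b+\delta\varepsilon\mathbf 1,\beta,r/\rho)\\&=F(x^k)+r^p\sum_i\big[\psi(t_i-\delta)+g(t_i-\delta)\big]\\&\le P(x^k;b,\beta,r)-\tfrac34\kappa r^p\\&\le v(b-T_1\varepsilon\mathbf 1)+\big(\tfrac18\kappa+\eta-\tfrac34\kappa\big)r^p .\end{aligned}$$

The last step uses (5) and (11). The feasible point $x^{k-1}$ was computed with the parameters $(\beta,r/\rho)$, so

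$$v(b)\le P(x^{k-1};b,\beta,r/\rho)\le W(b)+\eta\rho^{-p}r^p .$$

Adding the two estimates proves (12). ■

The next lemma adapts the Hardy-Littlewood maximal inequality and the usual density estimate for the Hausdorff measures $\mathcal H^s$ (see [17]).

**Lemma 3.5** Let $\bar v:R^m\to[0,U]$ be nonincreasing in each coordinate, define $K$ from it as above, and let $\lambda>0$.

(i) For every $b^0$, we have $|\{s\in R\mid K(b^0+s\mathbf 1)\ge\lambda\}|\le2U/\lambda$.

(ii) Let $A\subseteq R^m$ be an affine subspace of dimension $d$ with $A+R\mathbf 1=A$, and put

$$\Theta(b)=\limsup_{t\downarrow0}\ t^{-p}\big[\bar v(b-t\mathbf 1)-\bar v(b+t\mathbf 1)\big].$$

For every bounded $A_0\subseteq A$ there is a constant $C$, independent of $\lambda$, such that

$$\mathcal H^{d-1+p}\{b\in A_0\mid\Theta(b)>\lambda\}\le CU/\lambda .$$

**Proof.** (i) Put $w(s)=\bar v(b^0+s\mathbf 1)$, and let $0<\lambda'<\lambda$. Let $O$ be the union of all intervals $(s_1,s_2)$ with $w(s_1)-w(s_2)>\lambda'(s_2-s_1)$. The set in question lies in $O$, since such an interval can be slightly enlarged.

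A compact subset of $O$ is covered by two finite families of these intervals, each family pairwise disjoint. The drops of $w$ over one family sum to at most $U$. Hence $|O|\le2U/\lambda'$. Now let $\lambda'\uparrow\lambda$.

(ii) Write the direction space of $A$ as $V\oplus R\mathbf 1$ with $V\perp\mathbf 1$, and give it the norm $\|z+s\mathbf 1\|_*=\max\{\|z\|_2,|s|/2\}$. Let $0<\delta<1$. Each point $b$ of the set is the center of a closed ball of radius $t<\delta$ with

$$\bar v(b-t\mathbf 1)-\bar v(b+t\mathbf 1)>\lambda t^p .$$

The Vitali covering lemma selects countably many disjoint balls, with centers $b^j$ and radii $t_j$, whose fivefold enlargements cover the set. For $z\in V$ with $\|z\|_2\le t_j$, monotonicity gives

$$\bar v(b^j+z-2t_j\mathbf 1)-\bar v(b^j+z+2t_j\mathbf 1)>\lambda t_j^p .$$

Thus, for each line in $A$ parallel to $\mathbf 1$, the sum of $\lambda t_j^p$ over the balls that it meets is at most $U$. Integrating over a bounded region of $V$ gives $\sum_jt_j^{d-1+p}\le C'U/\lambda$, with $C'$ independent of $\delta$ and $\lambda$. For $d=1$ no integration is needed. Letting $\delta\to0$ proves the claim. ■

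### B. Convergence

Our main result concerns the update rule of [1].

**Theorem 3.1** Use the original rule, with $a>0$ and $\eta(1+\rho^{-p})\le\kappa/8$ (in particular, $\eta=0$ is allowed). Let $b^0$ be admissible and $U\ge v(b^0)+M$. Then, for all $k\ge0$,

$$\big|\{s\ge0\mid k_0(b^0+s\mathbf 1)>k\}\big|\le\begin{cases}C\theta^k,&\tau^{-1/p}\ne\rho^{1-p},\\ C(k+1)\theta^k,&\tau^{-1/p}=\rho^{1-p}.\end{cases} \tag{13}$$

The constant $C$ depends only on $U,m,p,\phi,\rho,\tau$.

**Proof.** The same $U$ serves for every $b=b^0+s\mathbf 1$ with $s\ge0$. Suppose that $k_0(b)>k$, and take a run with a bad iterate $x^{k'}$, where $k'\ge k$.

*Case 1: Lemma 3.4 does not apply at index $k'$.* Then one of the following holds:

- $u_{k'}\le2mT_1\varepsilon_{k'}$;
- no earlier iterate is feasible;
- the last earlier feasible iterate $x^l$ has $l<k'-1$, so that $\beta_{k'}\ge\tau\beta_l$.

Parts (i)-(iii) of Lemma 3.3 give

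$$Q_{k'}\le Q:=\max\Big\{(1+2mT_1)^p,\ \frac Uc,\ \rho^{-p}\Big(1+\frac{2M\tau}{\tau-1}\Big)\Big\}.$$

By (10), $K(b)\ge cQ^{-\nu}\theta^{-k}/(2T)$. By Lemma 3.5(i), the set of such $s$ has measure at most $4TUQ^\nu\theta^k/c$.

*Case 2: Lemma 3.4 applies at index $k'$.* By (6), we have $\beta_{k'}=\tau^j$ and $r_{k'}=\rho^l$ for integers $j\ge0$ and $l\ge1$ with $j+l\ge k$. Hence $s$ belongs to the set $E_{j,l}$ of all $s\ge0$ for which (12) holds with $\beta=\tau^j$ and $r=\rho^l$. This set does not depend on the run.

If $w:[0,\infty)\to[0,U]$ is nonincreasing and $t>0$, then $\int_0^\infty[w(s)-w(s+t)]\,ds\le Ut$. Therefore

$$\big|\{s\ge0\mid w(s)-w(s+t)\ge\kappa r^p/4\}\big|\le\frac{4Ut}{\kappa r^p}. \tag{14}$$

Both $v(b^0+s\mathbf 1)$ and $W(b^0+s\mathbf 1)$ are such functions of $s$, because $r/\rho\le1$ implies $W\le v+m\psi(0)$.

On $E_{j,l}$, one of the two brackets in (12) is at least $\kappa r^p/4$. Apply (14) to each bracket, counting the interval $[0,T_1\varepsilon)$ separately for the first. We obtain

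$$|E_{j,l}|\le T_1\varepsilon+\frac{4(2m+1)UT_1\varepsilon}{\kappa r^p}\le C_1\frac{\varepsilon}{r^p}=C_1\tau^{-j/p}\rho^{(1-p)l},$$

where $C_1=T_1+4(2m+1)UT_1/\kappa$.

The sum of $\tau^{-j/p}\rho^{(1-p)l}$ over $j+l=N$ is at most $(N+1)\theta^N$. If the two rates differ, it is at most a constant times $\theta^N$. Summing over $N\ge k$ and adding the bound from Case 1 proves (13). ■

**Remark 3.1** Suppose that $f(\hat x)\le-\sigma\mathbf 1$ for some $\hat x$ and $0<\sigma\le1$. Tighten the constraints of $(P_0)$ by a common amount in $[0,\sigma]$. For all but a fraction $\delta$ of these amounts, (13) gives $k_0=O(1+\log(1/(\sigma\delta)))$. The implied constant depends on the functions only through $m$ and $f_0(\hat x)$, and it does not depend on $n$.

The modified rule needs no condition on $a$, and it gives a bound for each individual problem.

**Theorem 3.2** Use the modified rule. Let $b^0$ be admissible, let $U\ge v(b^0)+M$, and put $C_0=\max\{U/c,(1+2M)\rho^{-p}\}$.

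(i) In every run for $(P_{b^0})$, the iterate $x^k$ is strictly feasible whenever

$$\frac{2T}{c}\,C_0^\nu\,K(b^0)\,(k+1)^{2\nu}\theta^k<1 .$$

(ii) With $C$ depending only on $U,m,p,\phi,\rho,\tau$,

$$\big|\{s\ge0\mid k_0(b^0+s\mathbf 1)>k\}\big|\le C(k+1)^{2\nu}\theta^k .$$

**Proof.** Let $x^k$ be bad. If $x^l$ is the last feasible iterate before it, then $\beta_k\ge(1+\gamma_l)\beta_l$, and so

$$\frac{\beta_k}{\beta_k-\beta_l}\le1+(l+1)^2\le(k+1)^2 .$$

Parts (ii) and (iii) of Lemma 3.3 thus give $Q_k\le C_0(k+1)^2$ in all cases. Now (10) proves (i).

Apply (i) to $b=b^0+s\mathbf 1$. If $k_0(b)>k$, then

$$\frac1{K(b)}\le\frac{2T}{c}C_0^\nu\sup_{l\ge k}\,(l+1)^{2\nu}\theta^l .$$

Since $l+1\le(k+1)(l-k+1)$, the supremum is at most a constant times $(k+1)^{2\nu}\theta^k$. Lemma 3.5(i) gives (ii). ■

**Remark 3.2** The number $K(b^0)$ is finite if $v$ is Lipschitz near $b^0$. This holds for convex programs with a Slater point. By [18], it also holds for $C^1$ data if the feasible sets are uniformly bounded near $b^0$ and MFCQ holds at every solution of $(P_{b^0})$.

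We next allow either rule and any $a\ge0$.

**Theorem 3.3** Let $E$ be the set of admissible $b$ for which some run has infinitely many bad iterates. Let $E_\infty\subseteq E$ be the set for which some run has infinitely many infeasible iterates. Let $A$ be an affine subspace of dimension $d$ with $A+R\mathbf 1=A$. Then $E\cap A$ has $\sigma$-finite $\mathcal H^{d-1+p}$ measure, and

$$\mathcal H^{d-1+p}(E_\infty\cap A)=0 .$$

In particular, $\dim_HE\le m-1+p$. For admissible $b\notin E$, every run is eventually strictly feasible, $\{\beta_k\}$ is bounded, and $f_0(x^k)$ converges R-linearly to the optimal value.

**Proof.** Let $b\in E$, and take an integer $U\ge v(b)+M$. At the bad iterates of a run that has infinitely many, put $t_k=T(\varepsilon_k+u_k)$. By Lemma 3.2, $t_k\to0$ and

$$t_k^{-p}\big[\bar v(b-t_k\mathbf 1)-\bar v(b+t_k\mathbf 1)\big]\ge\frac{c\beta_k}{2T^p}.$$

Hence $\Theta(b)\ge c/(2T^p)$. If $b\in E_\infty$, we can choose the run so that $\beta_k\to\infty$, and then $\Theta(b)=\infty$.

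Apply Lemma 3.5(ii), letting $\lambda\to\infty$ in the case of $E_\infty$. Taking the union over all integers $U$ and over a sequence of bounded sets covering $A$ proves the claims about measure. The last statement follows from (6) and Lemma 3.1. ■

Inequality (9) also covers the condition used in [1].

**Definition 3.1** [1] GMFCQ holds along a run if every subsequence has a further subsequence and a vector $h$ such that, along the latter, $\limsup\nabla f_i(x^k)^Th<0$ for each constraint with $\limsup f_i(x^k)\ge b_i$.

**Corollary 3.1** Let $b$ be admissible and $f_0,\dots,f_m\in C^1$. Suppose that GMFCQ holds along a run, that the gradients are bounded along it, and that

$$\lim_{t\downarrow0}\ \sup_k\ \sup_{\|y-x^k\|\le t}\|\nabla f_i(y)-\nabla f_i(x^k)\|=0,\qquad i=0,\dots,m. \tag{15}$$

Then the run is eventually strictly feasible.

**Proof.** Otherwise there are a subsequence of bad iterates, a vector $h$ and a number $\delta>0$ such that each constraint satisfies $\nabla f_i(x^k)^Th\le-2\delta$ or $f_i(x^k)\le b_i-2\delta$ along the subsequence. Put

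$$y^k=x^k+\delta^{-1}(u_k+T\varepsilon_k)h .$$

By Lemma 3.2, $y^k-x^k\to0$. The mean value theorem and (15) give $f(y^k)\le b-T\varepsilon_k\mathbf 1$ for large $k$. Since $\inf f_0>0$, they also give $F(y^k)-F(x^k)=O(\varepsilon_k+u_k)$. But (9) gives $F(y^k)-F(x^k)\ge\frac c2(\varepsilon_k+u_k)^p$, which is impossible because $p<1$. ■

Condition (15) is automatic for bounded runs, so for these the corollary extends Theorem 3.1 of [1] to inexact solutions. For unbounded runs, (15) is an assumption that [1] does not make.

### C. Sharpness

Our examples use Whitney's idea [19] that a differentiable function can take many values on its critical set.

**Lemma 3.6** Let $q\ge1$ be an integer, and let $Y\subset[1,\infty)\times R^m$ be a nonempty compact subset of a Lipschitz curve. There are $f_0,\dots,f_m\in C^q(R^{q+1})$, with $f_0\ge1$ coercive, and a compact set $X$ such that:

(i) $(F,f)$ maps $X$ onto $Y$, and all the gradients vanish on $X$;

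(ii) for each $x\notin X$ there is $y\in X$ with $F(y)<F(x)$ and $f(y)\le f(x)$.

In particular, every subproblem has exact minimizers, and they all lie in $X$.

**Proof.** Put $n=q+1$, $\alpha=q+\frac12$ and $\lambda=2^{-n/\alpha}<\frac12$. Let $X_0$ be the product of $n$ copies of the symmetric Cantor set with ratio $\lambda$. Reading the address of a point as an expansion in base $2^n$ defines a map $\pi$ from $X_0$ onto $[0,1]$.

If the addresses of $x$ and $y$ first differ at digit $j+1$, then

$$\|x-y\|\ge(1-2\lambda)\lambda^j,\qquad |\pi(x)-\pi(y)|\le2^{-nj}=\lambda^{\alpha j}.$$

Compose $\pi$ with a Lipschitz parametrization of the curve on $[0,1]$. The resulting map $G=(G_0,\dots,G_m)$ satisfies $\|G(x)-G(y)\|\le C\|x-y\|^\alpha$. Let $X=G^{-1}(Y)$.

We use two results from [20, Ch. VI, Theorems 4 and 2]. First, by Whitney's extension theorem, $G|_X$ extends to a bounded $C^q$ map $\tilde G$ whose derivatives of order $q$ are $\frac12$-Hölder and whose derivatives of orders $1,\dots,q$ vanish on $X$. Taylor's formula then gives

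$$\|\tilde G(x)-G(y)\|\le C'\|x-y\|^\alpha\qquad(x\in R^n,\ y\in X).$$

Second, there is a function $\Delta$ comparable to $\operatorname{dist}(\cdot,X)$ and smooth off $X$, whose derivatives of order $j$ are $O(\operatorname{dist}(\cdot,X)^{1-j})$. Hence $\Delta^\alpha$ is $C^q$, with zero gradient on $X$.

Set $F=\tilde G_0+C''\Delta^\alpha$, $f_i=\tilde G_i+C''\Delta^\alpha$ for $i\ge1$, and $f_0=F^{1/p}$. Then (i) holds. For large $C''$, (ii) holds with $y$ a nearest point of $X$ to $x$. It follows that $F\ge1$, and $F$ is coercive because $\tilde G$ is bounded. ■

Let $w:[-T,\infty)\to[1,2]$ be nonincreasing, right-continuous, and constant on $[2,\infty)$. Its graph over $[-T,2]$, with the jumps filled in, is a Lipschitz curve. Apply Lemma 3.6 to the points $(y,s\mathbf 1)$ with $(s,y)$ on this curve. We obtain a problem with

$$v(b)=w(\min_ib_i)\qquad\text{whenever }\min_ib_i\ge-T,$$

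and we say that this problem *realizes* $w$.

**Theorem 3.4** Fix $\phi$, $m$, the parameters of the algorithm, and an integer $q\ge1$.

(i) There is $c_1>0$ such that, for each $k$, some $C^q$ problem with coercive objective and $v(0)\le2$ satisfies

$$\big|\{s\in(0,1)\mid\text{every run for }(P_{s\mathbf 1})\text{ has an infeasible iterate of index}\ge k\}\big|\ge c_1\theta^k .$$

(ii) For every $Z\subset(0,1)$ with $\mathcal H^p(Z)=0$, there is such a problem for which every run has infinitely many infeasible iterates whenever $\min_ib_i\in Z$.

Thus the rate $\theta$ in Theorems 3.1 and 3.2 and the dimension $d-1+p$ in Theorem 3.3 are optimal.

**Proof.** (i) First realize the function with $w=2$ on $[-T,1)$ and $w=1$ on $[1,\infty)$. By (8), a run for $(P_{s\mathbf 1})$, $s\in(0,1)$, with $N<\infty$ infeasible iterates satisfies $1\le m\Gamma\tau^N(1-s)^p$. So every run has more than $k$ infeasible iterates when

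$$0<1-s<(m\Gamma)^{-1/p}\tau^{-k/p}.$$

This settles the case $\theta=\tau^{-1/p}$.

Next put $\omega=c\rho^{pk}/(4T)$ and $J=\lfloor\rho^{-pk}\rfloor$, and realize the staircase

$$w(s)=1+\omega\,\#\{1\le i\le J\mid s<i/J\}.$$

Let $s\in(0,1)$, let $x^l$ be bad, and put $t=\varepsilon_l+u_l$. By (9),

$$\frac c2B_l\le\omega+\omega J\min\{1,Tt\}\le\omega+\frac c4t^p\le\omega+\frac c4B_l .$$

Hence $\rho^{pl}\le B_l\le4\omega/c\le\rho^{pk}$, and so $l\ge k$.

Put $\delta=(\omega/(m\Gamma))^{1/p}\le1/J$. For $s\in(i/J-\delta,i/J)$ with $1\le i\le J$, we have

$$w(s)-w(i/J)\ge\omega>m\Gamma(i/J-s)^p .$$

By (8), every run has an infeasible iterate, and we have just shown that its index is at least $k$. These $J$ intervals are disjoint, with total length

$$J\delta\ge\frac12\Big(\frac{c}{4Tm\Gamma}\Big)^{1/p}\rho^{(1-p)k}. \tag{16}$$

This settles the case $\theta=\rho^{1-p}$.

(ii) For each $j\ge1$, cover $Z$ by intervals $[z_{ji}-\delta_{ji},z_{ji})$ that meet $(0,1)$ and satisfy $\sum_i\delta_{ji}^p\le4^{-j}$. Realize

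$$w(s)=1+\sum_{(j,i):\ s<z_{ji}}2^j\delta_{ji}^p .$$

For $s\in Z$ and each $j$, choose $i$ with $u:=z_{ji}-s\in(0,\delta_{ji}]$. Then $w(s)-w(s+u)\ge2^ju^p$. So (8) fails for every finite $N$.

Finally, let $Z$ be a union of Cantor sets whose dimensions increase strictly to $p$. Then $\mathcal H^p(Z)=0$ and $\dim_HZ=p$. The set $\{b\in A\mid\min_ib_i\in Z\}$ is a bi-Lipschitz image of $R^{d-1}\times Z$, so its dimension is $d-1+p$. ■

**Example 3.1** Realize $w(s)=\min\{2,\max\{1,2-s\}\}$, and take $\eta=0$ and $b=s\mathbf 1$ with $0<s<1$. Here $\Theta(b)=0$, so by the proof of Theorem 3.3 every run is eventually strictly feasible and $F(x^k)\to2-s$. Since $x^k\in X$, this forces $f_i(x^k)\to s$, while $\nabla f_i(x^k)=0$. Thus GMFCQ fails along every run for every $s\in(0,1)$, and Theorem 3.1 of [1] applies to none of these problems.

The next example shows that the condition $a>0$ cannot be dropped from Theorem 3.1.

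**Example 3.2** Take $\phi=\phi_2$, $m=3$, $\eta=0$ and the original rule. For each $k$ we construct a problem with $k_0(s\mathbf 1)>k$ for all $s\in[0,1]$, and with $v(0)$ independent of $k$.

Put $\Lambda=p/8$, and choose $H\ge2$ with $p(H-1)^{p-1}\le\Lambda/2$. For $D\ge1$ and $0<\zeta<\frac12$, apply Lemma 3.6 to $Y=Y_1\cup Y_2$, where

$$\begin{aligned}Y_1&=\{(2-\Lambda y+(H-y)^p,\ y,\ -D,\ -D)\mid -1\le y\le1\},\\ Y_2&=\{(2-\zeta-\Lambda y,\ H,\ y,\ y)\mid -1\le y\le1\}.\end{aligned}$$

Let $s\in[0,1]$, $\beta=1$ and $0<r\le1$, and write $\Psi(u)=(r\phi_2(u/r))^p$. Define

$$\begin{aligned}A_1(y)&=2-\Lambda y+(H-y)^p+\Psi(y-s),\\ A_2(y)&=2-\Lambda y+(H-s)^p+2\Psi(y-s).\end{aligned}$$

Then $L_{p,1}^p=A_1(y)+2\Psi(-D-s)$ on $Y_1$, and $L_{p,1}^p\ge A_2(y)-\zeta$ on $Y_2$. Differentiation gives

$$\Psi'(u)=\frac{p\,\Psi(u)}{\sqrt{u^2+4r^2}}. \tag{17}$$

For $0\le u\le1$, the number $z=r\phi_2(u/r)$ satisfies $\sqrt{u^2+4r^2}\le2z\le4$. Hence $\Psi'(u)\ge\frac p2z^{p-1}\ge p/4$. It follows that $A_1'$ and $A_2'$ are positive on $[s,1]$, so all minimizers of $A_1$ and $A_2$ on $[-1,1]$ lie in $[-1,s)$.

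Let $y$ minimize $A_2$. Then $A_2'(y)\ge0$, and (17) gives

$$\Lambda\le2\Psi'(y-s)<\frac{2\Psi(y-s)}{s-y}.$$

By concavity, $(H-y)^p-(H-s)^p\le\frac\Lambda2(s-y)<\Psi(y-s)$. Therefore $\min A_1\le A_1(y)<\min A_2$.

The gap $\min A_2-\min A_1$ is continuous in $s$ and independent of $D$ and $\zeta$. So it has a positive lower bound over $s\in[0,1]$ and $r\in\{1,\rho,\dots,\rho^k\}$. Choose $\zeta$ and $D$ so that $\zeta+2\Psi(-D)$ is below this bound for each of these $r$. By induction, $x^0,\dots,x^k$ then correspond to points of $Y_1$ and are strictly feasible.

On the other hand, $v(s\mathbf 1)=2-\Lambda s+(H-s)^p$, and the point of $Y_2$ with $y=s$ has $F+S=v(s\mathbf 1)-\zeta$. By (8) with $\Gamma=1$, some later iterate is infeasible.

Here $v(0)=2+H^p$. Moreover $K(0)\le U$, because $v(s\mathbf 1)$ is $1$-Lipschitz on $[-1,1]$. So Theorem 3.2(i) also fails for the original rule.

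## IV. Smoothing of the $l_1$ penalty function

Setting $p=1$ in Section II gives the smoothed $l_1$ method, which includes Algorithm 4.1 of [1]. The number of infeasible iterates is still controlled without GMFCQ, but the time of the last one is not.

**Theorem 4.1** Let $p=1$.

(i) Let $b^0$ be admissible and $U\ge v(b^0)+M$. The set of $s\ge0$ for which some run for $(P_{b^0+s\mathbf 1})$ has more than $j$ infeasible iterates has outer measure at most $4TU/(c\tau^j)$.

(ii) For every $k$ there is a $C^1$ problem with $v(0)\le2$ such that, for all $s$ in a subset of $(0,1)$ of measure at least $c/(8Tm\Gamma)$, every run for $(P_{s\mathbf 1})$ has an infeasible iterate of index at least $k$.

**Proof.** The choice of constants in (4) and Lemmas 3.1, 3.2, 3.5(i) and 3.6 do not use $p<1$. In (i), some infeasible iterate has $\beta_k\ge\tau^j$. Dividing (9) by $T\varepsilon_k+u_k$ gives $K(b^0+s\mathbf 1)\ge c\tau^j/(2T)$, and Lemma 3.5(i) applies. For (ii), use the staircase from the proof of Theorem 3.4 and put $p=1$ in (16). ■

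**Remark 4.1** Part (ii) holds for every $\phi$ and for both rules. The uniform decay in Theorems 3.1 and 3.2 is therefore an advantage of the lower order penalty function.

## V. Conclusion

For the algorithm of [1], eventual strict feasibility holds for all admissible right-hand sides outside a set of dimension at most $m-1+p$, with no constraint qualification. When $a>0$, the entry time has an exponential tail with rate $\max\{\tau^{-1/p},\rho^{1-p}\}$. Both the dimension and the rate are optimal. When $a=0$ the tail bound can fail, and a summable increase of the penalty parameter restores it up to a polynomial factor.

We have not determined whether the polynomial factors in Theorems 3.1 and 3.2 are necessary, or which functions with $a=0$ admit a uniform tail bound under the original rule.

## References

[1] B. Liu, "A new family of smoothing exact penalty functions for the constrained optimization problem," 2021.

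[2] W.I. Zangwill, "Non-linear programming via penalty functions," Management Science, vol. 13, pp344-358, 1967.

[3] X.X. Huang and X.Q. Yang, "Nonlinear Lagrangian for multiobjective optimization and applications to duality and exact penalization," SIAM Journal on Optimization, vol. 13, pp675-692, 2002.

[4] M.C. Pinar and S.A. Zenios, "On smoothing exact penalty functions for convex constrained optimization," SIAM Journal on Optimization, vol. 4, pp486-511, 1994.

[5] Z.Y. Wu, F.S. Bai, X.Q. Yang and L.S. Zhang, "An exact lower order penalty function and its smoothing in nonlinear programming," Optimization, vol. 53, pp51-68, 2004.

[6] M.V. Dolgopolik, "A unifying theory of exactness of linear penalty functions II: parametric penalty functions," arXiv:1807.05570.

[7] C.C. Gonzaga and R.A. Castillo, "A nonlinear programming algorithm based on non-coercive penalty functions," Mathematical Programming, vol. 96, pp87-101, 2003.

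[8] B. Liu, C. Wang and W. Zhao, "On the convergence of a smooth penalty algorithm without computing global solutions," Journal of Applied Mathematics, Article ID 620949, 2012.

[9] C. Wang, W. Zhao, J. Zhou and S. Lian, "Global convergence and finite termination of a class of smooth penalty function algorithms," Optimization Methods and Software, vol. 28, pp1-25, 2013.

[10] M. Li, P. Grigas and A. Atamtürk, "On the softplus penalty for constrained convex optimization," arXiv:2305.12603, 2023.

[11] J. Xu, T.K. Pong and Y. Zhang, "A smoothing extended sequential quadratic method for difference-of-convex optimization over a convex composite inequality constraint," arXiv:2606.13343, 2026.

[12] S. Zuo, Q. Lin, W. Liu and Y. Xu, "First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization," arXiv:2611.19887, 2026.

[13] F.H. Clarke, "A new approach to Lagrange multipliers," Mathematics of Operations Research, vol. 1, pp165-174, 1976.

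[14] J.V. Burke, "Calmness and exact penalization," SIAM Journal on Control and Optimization, vol. 29, pp493-497, 1991.

[15] J.E. Spingarn and R.T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," Mathematics of Operations Research, vol. 4, pp425-430, 1979.

[16] J. Bolte, A. Hochart and E. Pauwels, "Qualification conditions in semi-algebraic programming," SIAM Journal on Optimization, vol. 28, pp1867-1891, 2018.

[17] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[18] J. Gauvin and F. Dubeau, "Differential properties of the marginal function in mathematical programming," Mathematical Programming Study, vol. 19, pp101-119, 1982.

[19] H. Whitney, "A function not constant on a connected set of critical points," Duke Mathematical Journal, vol. 1, pp514-517, 1935.

[20] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
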